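# Global Summary Automata for Timed Networks with One Drifting Clock per Process

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study networks of arbitrarily many identical one-clock timed automata. Communication may depend on which transitions are taken in a step, but not on how many processes take them. This covers disjunctive guards with arbitrary invariants, as well as absence guards, urgency, broadcast and a central controller. With perfect clocks, reachability in such networks is undecidable. We show that clock drift restores decidability. For every rational drift bound $0<\varepsilon<1$, the finite global traces of the networks of all sizes form exactly the language of one computable timed automaton with silent transitions. For fixed $\varepsilon$ this automaton has polynomially many clocks, and parameterized reachability is PSPACE-complete. Minimal and maximal reachability times over all network sizes are computable. A global summary automaton also exists for perfect clocks under a non-punctuality condition. Finally, we show that $\Omega(1/\varepsilon)$ clocks can be necessary, and that a second clock per process or a Büchi objective leads to undecidability.

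## 1 Introduction

A timing-based protocol is normally meant to work for any number of participants. Verifying it requires the analysis of an infinite family of networks of timed automata (TAs) [5], and the known decidable cases are narrow. With a controller and rendezvous, safety is decidable for one clock per process and undecidable for two [1,3]. The positive result rests on monotonicity, so it excludes invariants that oblige a process to act in time.

In *disjunctive timed networks* (DTNs) [21], a transition may require that some other process occupies a given location. André, Eichler, Jacobs and Karra [7] showed that, if these locations have no invariants, a single TA describes the behavior of one process in a network of any size. They call it the *summary automaton*. They also gave sufficient conditions for handling invariants of one-clock processes. Unrestricted invariants were later treated in [8].

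However, these results stop short of their motivating application, clock synchronization. A disjunctive guard permits a reaction but never compels one. Computations of a DTN can be placed side by side, so a fast group and a slow group may ignore each other forever. An adequate model needs compulsory reactions, specifications about the whole network over time, and imperfect clocks. With perfect clocks, global specifications alone already cause undecidability (Theorem 4).

In this paper, we show that imperfect clocks make the other two features affordable. If every process has one clock, and this clock may drift, then the finite behavior of the *entire* network has an exact summary automaton. We place no bound on the number of events per time unit, and we do not discretize time.

**Motivating Example: Pulse Synchronization.** Consider processes that start in *off* and have the following transitions.

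| Source (invariant) | Target | Guard and reset | Action |
|---|---|---|---|
| *off* $(x\le 8)$ | *rest* | $x\leftarrow 0$ | |
| *rest* $(x\le 2)$ | *listen* | $x=2$ | |
| *listen* $(x\le 8)$ | *rest* | $x=8,\ x\leftarrow 0$ | pulse |
| *listen* $(x\le 8)$ | *react* | $x\leftarrow 0$ | hear |
| *react* $(x\le 1)$ | *rest* | $x\leftarrow 0$ | pulse |

A process can hear only in a step in which some process pulses. In such a step, every process in *listen* must pulse or hear. Suppose that clocks drift by at most one percent. How long can it take until all processes pulse within a window of two time units? Is there a bound that is independent of their number? Our results answer such questions algorithmically.

**Contributions.** For networks of one-clock processes whose communication does not count processes, we prove the following.

1. For perfect clocks and *non-punctual* processes, the finite global traces form the language of a computable TA (Theorem 1).
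2. Under any rational drift $0<\varepsilon<1$, the same holds for *all* one-clock processes, using silent transitions. For fixed $\varepsilon$, polynomially many clocks suffice (Theorem 2).
3. For each such fixed $\varepsilon$, parameterized reachability is PSPACE-complete, as it is for a single TA. Minimal and maximal times are computable (Theorem 3).
4. Undecidability returns with perfect punctual clocks, with two clocks per process, or with Büchi objectives (Theorems 4 and 5). As $\varepsilon\to0$, the growth of the number of clocks is optimal (Proposition 1).

To our knowledge, this is the first decidability result for dense-time parameterized networks that combine presence tests, absence tests, invariants, urgency and a controller.

**Related work.** The closest results are those of André, Jacobs, Karra and Sankur [8]. They summarize the finite local traces of DTNs with invariants, and their preprint also treats reachability of global configurations. They allow several clocks and perfect punctual guards, which we cannot. They do not support a controller, absence guards, compulsory reactions or properties of global traces. Timing parameters in DTNs are studied in [9]. A topological notion of robustness does not make multi-clock timed networks decidable [2]. Puri [20] asks whether a single TA tolerates *some* drift, whereas our drift bound is given.

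That relaxing punctuality can restore decidability is the insight of Alur, Feder and Henzinger [6], extended to automata modalities by Wilke [22]. Our non-punctuality condition is an automaton version of the *non-adjacency* of Krishna, Madnani, Mazo and Pandya [17]. We represent many clock values by the smallest and the largest, as Brihaye, Estiévenart and Geeraerts do for alternating automata [11]. A network poses an additional difficulty. Besides keeping every process alive, we must find for *each observed transition* a process that performs it and whose past and future fit together. Lemma 2 achieves this by rebuilding the population from pieces of its runs. Representing a population by a set of states is classical [15], as is replacing a drifting clock by a perfect one with rescaled constants [16,19].

**Outline.** Section 2 defines the model. Section 3 constructs the summary automaton for non-punctual processes, and Section 4 applies it to drifting clocks. Section 5 establishes the limits of the approach, and Section 6 concludes.

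## 2 Preliminaries

An *atom* has the form $x\sim c$, where $c\in\mathbb Q_{\ge0}$ and ${\sim}\in\{<,\le,\ge,>\}$. It is a *lower bound* if ${\sim}\in\{\ge,>\}$ and an *upper bound* otherwise. It is *positive* if $c>0$. A clock constraint is a conjunction of atoms, and $x=c$ abbreviates two atoms. Numbers are written in binary.

**Processes.** A *process template* $A=(Q,\hat q,T,\mathit{Inv})$ is a TA with a single clock $x$. Each transition in $T$ has a source, a guard and a target, and may reset $x$. We assume that $0$ satisfies $\mathit{Inv}(\hat q)$. Every process will take a transition in every step. Our examples therefore give each location a *stuttering transition*, an unguarded self-loop without reset.

**Runs with Drift.** Let $0\le\varepsilon<1$ and $0=t_0\le t_1\le\dots\le t_m$. An *$\varepsilon$-run* over these time stamps is a path $\tau_1\dots\tau_m$ from $\hat q$, together with clock values such that:

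- the clock starts at $0$;
- between steps $h-1$ and $h$, it grows by an amount in $[(1-\varepsilon)\delta,(1+\varepsilon)\delta]$, where $\delta=t_h-t_{h-1}$;
- at step $h$ it satisfies the guard of $\tau_h$, and is then set to $0$ if $\tau_h$ resets it;
- the invariant of the current location holds before and after each step.

Invariants are convex, so they also hold between steps. The case $\varepsilon=0$ is that of *perfect* clocks.

**Networks and Traces.** A *computation* of $A^n$ consists of $n\ge1$ such runs over the same time stamps. The clocks of different processes drift independently. The *trace* of the computation is the timed word
$$(E_1,t_1)\dots(E_m,t_m),$$
where $E_h\subseteq T$ is the set of transitions taken at step $h$. Let $\mathcal L_\varepsilon(A^\infty)$ be the set of traces of all the networks $A^n$.

**Coordinators.** A *coordinator* $K$ is a TA over the alphabet $2^T$, with accepting locations and any number of perfect clocks. Its edges carry Boolean formulas over $T$. Its language $\mathcal L(K)$ describes both the rules of communication and the behavior being searched for. The sources and targets of $E_h$ are exactly the locations occupied before and after step $h$, so $K$ can express the following features.

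- *Disjunctive guards.* Allow at most one non-stuttering transition in $E_h$. If it has location guard $\gamma$, require the stuttering transition of $\gamma$ to be in $E_h$. Such a step can be serialized in zero time, so the same configurations are reachable at the same times as in [7].
- *Absence guards.* Allow $\tau\in E_h$ only if a given location is unoccupied.
- *Broadcast.* If $E_h$ contains a sending transition, forbid the listeners' non-receiving transitions.
- *Urgency.* Forbid a delay whenever the set of occupied locations satisfies a given formula.
- *Controllers, finite shared variables and monitors.* Include them in $K$ by a product.

A coordinator cannot count, since any number of processes may take the same transition together. In particular, an absence guard is not an atomic test-and-set. Some such restriction is unavoidable, because atomic conjunctive guards together with disjunctive guards are undecidable even without time [13].

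### 2.1 Parameterized Verification Problems

The *parameterized reachability problem* asks whether $\mathcal L_\varepsilon(A^\infty)\cap\mathcal L(K)\ne\emptyset$. Its complement is safety for all network sizes. The *minimal* and *maximal times* are the infimum and supremum of the last time stamp over this intersection. The minimal time generalizes the Minreach problem of [7].

The *parameterized Büchi problem* asks whether some $A^n$ has an infinite computation with diverging time stamps whose trace $K$ accepts under the Büchi condition.

**Removing Invariants.** In Sections 3 and 4 we assume that $A$ has no invariants. This loses nothing, because every process moves in every step. Add to each guard the invariant of its source and, if the transition does not reset, the invariant of its target. Delete the resetting transitions whose target invariant fails at $0$.

### 2.2 Facts about Timed Automata

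We use two standard results. Both hold for rational constants and in the presence of silent transitions.

- **(F1)** Emptiness reduces to reachability in the region graph. A vertex of this graph has size polynomial in the number of clocks, the bit length of the constants after clearing denominators, and the size of one location [5].
- **(F2)** The infimum and the possibly infinite supremum of the times at which a given location is entered are computable [12].

## 3 A Summary Automaton for Non-punctual Processes

In this section clocks are perfect.

**Non-punctual Templates.** A template is *non-punctual* if its locations can be partitioned into *modes* such that:

1. a transition that does not reset stays in its mode;
2. among the invariants and outgoing guards of one mode, no positive constant occurs both in a lower bound and in an upper bound.

Removing invariants preserves this property. For a mode $\mu$, let $c_1<\dots<c_k$ be its positive constants, and put $c_0=0$ and $c_{k+1}=\infty$. Call $i\in\{1,\dots,k\}$ a *lower* or an *upper index* according to how $c_i$ is used. If the mode has no positive constant, give it the unused lower-bound constant $1$. Define
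$$w=\min_{1\le i\le k}(c_i-c_{i-1}),\qquad \lambda=\lceil c_k/w\rceil,\qquad G=3(|\mu|+1)^k .$$
The *cells* of $\mu$ are the intervals $[jw,(j+1)w)$ for $j\in\mathbb N$. We add the subscript $\mu$ to these quantities when needed.

### 3.1 Segments

At a reset, a process forgets everything except its location. We therefore cut runs at resets.

Fix a timed word $(E_1,t_1)\dots(E_m,t_m)$ with $m\ge1$. A *segment* consists of positions $0\le a<b\le m$ and a path $\tau_{a+1}\dots\tau_b$. Only its last transition may reset, and this transition must reset unless $b=m$. The segment has *start time* $t_a$ and *entry* $(a,q)$, where $q$ is the source of $\tau_{a+1}$. Its mode is that of $q$. It is *valid* if $t_h-t_a$ satisfies the guard of $\tau_h$ for all $a<h\le b$.

A set $S$ of valid segments *realizes* the word if:

- **(R1)** for every $h$, the transitions taken by members of $S$ at step $h$ form exactly $E_h$;
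- **(R2)** the entries of $S$ are exactly $(0,\hat q)$ and the pairs $(h,q)$ such that $1\le h<m$ and $q$ is the target of a resetting transition in $E_h$.

**Lemma 1.** *A nonempty timed word is in $\mathcal L_0(A^\infty)$ iff some set of valid segments realizes it.*

*Proof.* Cutting the runs of a computation after each reset yields a set that realizes its trace.

Conversely, let $S$ realize the word. Consider a segment with entry $(a,q)$ and $a>0$. By (R2) and (R1), some member of $S$ ends at step $a$ with a reset into $q$. Likewise, a segment that ends at $b<m$ in location $q'$ can be continued by a member with entry $(b,q')$. So every member of $S$ lies on a run composed of members of $S$. The set $S$ is finite, and we take one such run for each member. By (R1), these runs have the given trace. ∎

### 3.2 Bounding the Number of Cohorts

Unboundedly many segments can start at distinct times within one cell. We show that they can be replaced by boundedly many groups in which individual start times do not matter.

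**Example 1.** Suppose that a segment must end with $2\le x\le3$ and otherwise only stutters. Three processes start at $0.1$, $0.4$ and $0.7$, and end at $2.2$, $2.5$ and $2.8$, respectively. Checking this matching seems to need one clock per process. But another population has the same trace. In one group, processes start at all three start times and end at $2.8$. In a second group, processes start at $0.1$ and end at all three end times. Within each group, every start fits every end.

**Cohorts.** A *cohort* is a set $C$ of valid segments of one mode, all starting in one cell, with the following property. If a member of $C$ takes $\tau$ at step $h$, and $s$ is the start time of any member, then $t_h-s$ satisfies all positive atoms in the guard of $\tau$. Here $t_h-s$ may be negative.

**Lemma 2 (Exchange).** *Let $A$ be non-punctual. Every nonempty trace is realized by a union of cohorts, with at most $G_\mu$ cohorts for each mode $\mu$ and each cell of $\mu$.*

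*Proof.* Let $S$ realize the trace. Fix a mode $\mu$ and a cell $J=[jw,(j+1)w)$, and consider the members of $S$ of mode $\mu$ that start in $J$.

*Cutting segments into pieces.* For $1\le i\le k$, let $h_i$ be the first step with time at least $jw+c_i$, or $m+1$ if there is none. As $w\le c_1$, every segment under consideration has $a<h_1$. Its *piece $0$* consists of its entry and its transitions before step $h_1$. For $i\ge1$, its *piece $i$* consists of its transitions at the steps $h$ with
$$jw+c_i\le t_h<jw+c_{i+1}.$$
A piece may contain no transitions. The *itinerary* of the segment lists, for each $1\le i\le k$, the source of its transition at step $h_i$, or $\bot$ if the segment ends before that step. There are at most $(|\mu|+1)^k$ itineraries.

Let $P$ be the set of segments with one given itinerary. If we choose each piece from an arbitrary member of $P$, we again obtain a segment. Indeed, all members end within the piece with the same index. All earlier pieces are free of resets, and they meet in the locations listed by the itinerary.

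*Each piece constrains the start from one side only.* Let $s\in J$. At a step $h$ of piece $0$ we have $t_h-s<c_1$. So the truth of the positive atoms in piece $0$ does not depend on $s$. They hold for the original start time, hence for all $s\in J$.

At a step $h$ of piece $i\ge1$ we have
$$c_{i-1}\le c_i-w<t_h-s<c_{i+1}.$$
In the same way, all atoms of this piece whose constant differs from $c_i$ hold for every $s\in J$.

For $\pi\in P$ and $i\ge1$, let $J_i(\pi)$ be the set of $s\in J$ such that $t_h-s$ satisfies the guard at every step $h$ of piece $i$ of $\pi$. It contains the start time of $\pi$. By non-punctuality, it is downward closed in $J$ if $i$ is a lower index, and upward closed if $i$ is an upper index.

For fixed $i$, these sets are therefore totally ordered by inclusion. Choose a piece $\beta_i$ whose set is largest. Let $\pi^-$ and $\pi^+$ be members of $P$ with the earliest and the latest start time. Then:

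- **(a)** each $\beta_i$ accepts the start time of every member of $P$;
- **(b)** for a lower index $i$, every $J_i(\pi)$ contains the start time of $\pi^-$;
- **(c)** for an upper index $i$, every $J_i(\pi)$ contains the start time of $\pi^+$.

*Reassembling.* Replace $P$ by three sets of segments.

- $C^0$ contains, for each $\pi\in P$, piece $0$ of $\pi$ followed by $\beta_1,\dots,\beta_k$.
- $C^-$ contains, for each $\pi\in P$ and each lower index $i$, the segment made of piece $0$ of $\pi^-$, piece $i$ of $\pi$, and the pieces $\beta_{i'}$ for all other $i'\ge1$.
- $C^+$ is defined likewise from $\pi^+$ and the upper indices.

Piece $0$ always keeps its own start time, so its atoms with constant $0$ remain true. Together with (a)–(c), this shows that all new segments are valid. The set $C^0$ is a cohort by (a). The sets $C^-$ and $C^+$ are cohorts because the members of each share one start time.

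The three sets together use exactly the pieces that occur in $P$. They thus have the same entries as $P$ and the same transitions at every step, so (R1) and (R2) are preserved. We perform this replacement for every mode, cell and itinerary. ∎

The construction may increase the number of processes. It bounds the timing information needed to describe them.

### 3.3 The Summary Automaton

We define a TA $\hat A$ over the alphabet $2^T$.

**Clocks.** Each mode $\mu$ has its own $G_\mu(\lambda_\mu+1)$ *names*. Each name $\kappa$ has two clocks $y_\kappa$ and $o_\kappa$, which measure the youngest and the oldest start in a cohort. One further clock $z$ is reset at every step.

**Locations.** A *token* is a triple $(q,\kappa,f)$. Here $\kappa$ is a name of the mode of $q$ or the symbol $\infty$, and the Boolean flag $f$ says whether $x=0$. The symbol $\infty$ says that $x$ exceeds all constants of the mode. The locations of $\hat A$ are the nonempty sets of tokens, and all of them are accepting. A location is initial if all its tokens have the form $(\hat q,\kappa,\mathit{true})$ with $\kappa\ne\infty$.

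**Transitions.** A transition from $X$ to $X'$ on the letter $E$ chooses one of the guards $z=0$ and $z>0$. It also chooses a set of *moves*
$$\big((q,\kappa,f),\ \tau,\ (q',\kappa',f')\big),$$
where $\tau$ leads from $q$ to $q'$. The three components of the moves must range exactly over $X$, $E$ and $X'$. Let $\tilde f$ be true iff $f$ is true and $z=0$ was chosen. Each move must obey four rules.

1. The atoms of $\tau$ with constant $0$ hold for $x=0$ if $\tilde f$ is true, and for $x>0$ otherwise.
2. If $\kappa\ne\infty$, each positive lower bound of $\tau$ is imposed on $y_\kappa$, and each positive upper bound on $o_\kappa$. If $\kappa=\infty$, then $\tau$ has no positive upper bound.
3. If $\tau$ does not reset, then $f'=\tilde f$. Either the move *keeps* its name, so $\kappa'=\kappa$, or it *retires*. In the latter case $\kappa\ne\infty$ and $\kappa'=\infty$, and $y_\kappa>c_k$ is imposed, where $c_k$ is the largest constant of the mode.
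4. If $\tau$ resets, then $f'$ is true and $\kappa'\ne\infty$. The move *joins* $\kappa'$.

The guard of the transition is the conjunction of the chosen test on $z$ and all imposed constraints. The transition resets $z$. For each joined name $\kappa$ it resets $y_\kappa$, and it also resets $o_\kappa$ if no move keeps $\kappa$.

**Lemma 3 (Soundness).** $\mathcal L(\hat A)\subseteq\mathcal L_0(A^\infty)$.

*Proof.* The empty word is a trace. In a nonempty run of $\hat A$, the moves form a layered graph on tokens, and every move lies on a path through all layers. Choose one such path for each move. Along a path, let $x$ be the time since its last resetting transition, or since time $0$ if there is none. We claim that initially and after each step:

- the flag is true iff $x=0$;
- if the name is $\kappa\ne\infty$, then $y_\kappa\le x\le o_\kappa$;
- if the name is $\infty$, then $x>c_k$.

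Initially all clocks are $0$. Delays preserve the inequalities, and $\tilde f$ is the correct flag after the delay. If the path keeps $\kappa$, then $o_\kappa$ is not reset and $y_\kappa$ does not increase. If it joins $\kappa$, then $x=y_\kappa=0$. If it retires, then $x\ge y_\kappa>c_k$. This proves the claim.

Rules 1 and 2 now imply that $x$ satisfies every guard on the path. The chosen paths are thus runs of $A$, and their trace is the word read by $\hat A$. ∎

**Lemma 4 (Completeness).** *If $A$ is non-punctual, then $\mathcal L_0(A^\infty)\subseteq\mathcal L(\hat A)$.*

*Proof.* Take a nonempty trace and the cohorts given by Lemma 2. A segment that belongs to several cohorts is treated as several copies. Identify the names of mode $\mu$ with pairs, and give the $g$-th cohort of cell $j$ the name $(g,\ j\bmod(\lambda+1))$.

Consider a segment that starts at position $a$ in cell $j$. At a position $h\ge a$ before it resets, its token consists of its current location, the name of its cohort, and the flag $t_h=t_a$. The name is replaced by $\infty$ if $t_h\ge(j+1)w+c_k$.

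A non-resetting transition gives a move between consecutive tokens of its segment. A reset into $q$ at a step $h<m$ gives moves to the first tokens of all segments with entry $(h,q)$. A reset at step $m$ joins an arbitrary name of the target mode. By (R1) and (R2), these moves connect consecutive sets of tokens and carry the letters $E_h$. Rule 1 holds because the segments are valid. It remains to check the imposed clock constraints.

Consider a move at step $h$ from a token with name $\kappa\ne\infty$ that belongs to a cohort $C$ of cell $j$. Let $a_0\le h-1$ be the first start position in $C$. Every other cohort named $\kappa$ lies in a cell $j'$ with $|j'-j|\ge\lambda+1$.

- If $j'>j$, that cohort has not started by position $h-1$, because $t_{h-1}<(j+1)w+c_k\le j'w$.
- If $j'<j$, then $t_{a_0}\ge jw\ge(j'+1)w+c_k$. All members of that cohort started before position $a_0$, and none of them keeps $\kappa$ at step $a_0$.

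So $y_\kappa$ and $o_\kappa$ are both $0$ at position $a_0$, and from then until position $h-1$ only members of $C$ join $\kappa$. At step $h$, each of the two clocks therefore has a value $t_h-s$, where $s$ is a start time in $C$. The constraints of rule 2 hold because $C$ is a cohort. If the move retires, then $t_h\ge(j+1)w+c_k$ and $s<(j+1)w$, so $y_\kappa>c_k$. ∎

The two lemmas give the main result of this section.

**Theorem 1 (Global Summary Automaton).** *For every non-punctual one-clock template $A$, one can compute a TA $\hat A$ with $\mathcal L(\hat A)=\mathcal L_0(A^\infty)$. It has*
$$1+6\sum_\mu(|\mu|+1)^{k_\mu}(\lambda_\mu+1)$$
*clocks.*

## 4 Networks with Drifting Clocks

Now let $A$ be an arbitrary one-clock template, and let $0<\varepsilon<1$ be rational.

### 4.1 From Drift to Non-punctuality

Simply widening the guards of $A$ would lose the correlation between successive tests of the clock. We instead measure the time between consecutive constants.

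Let $0=d_0<d_1<\dots<d_p$ consist of $0$ and the constants of $A$. For $i<p$ put
$$l_i=\frac{d_{i+1}-d_i}{1+\varepsilon},\qquad u_i=\frac{d_{i+1}-d_i}{1-\varepsilon},$$
and let $d_{p+1}=u_p=\infty$.

The template $A_\varepsilon$ has a perfect clock $\xi$, locations $(q,i)$ for $0\le i\le p$, and initial location $(\hat q,0)$. The *level* $i$ means that $d_i\le x<d_{i+1}$, and $\xi$ is the time since $x$ had the value $d_i$. Location $(q,i)$ has the following transitions.

- *Copies.* A transition of $A$ from $q$ to $q'$ has a copy with guard $\xi=0$ if $d_i$ satisfies its guard. It has a copy with guard $0<\xi<u_i$ if the values in $(d_i,d_{i+1})$ do. If the original resets, the copies reset $\xi$ and lead to $(q',0)$. Otherwise they lead to $(q',i)$.
- *Hidden transitions.* There is a *waiting* loop with guard $\xi<u_i$. For $i<p$, there is a *tick* to $(q,i+1)$ with guard $l_i\le\xi\le u_i$, which resets $\xi$.

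A trace of $A_\varepsilon$ is *well-formed* if each step contains only copies or only hidden transitions, and each hidden step $h$ satisfies $t_h>t_{h-1}$. Its *projection* deletes the hidden steps and replaces copies by their originals.

**Lemma 5.** *$\mathcal L_\varepsilon(A^\infty)$ is the set of projections of the well-formed traces in $\mathcal L_0(A_\varepsilon^\infty)$.*

*Proof.* Take a computation of $A^n$ and interpolate the clocks linearly between steps. There are finitely many times at which some clock reaches a constant $d_i$ with $i\ge1$. At each such time, insert one hidden step before all other steps with that time stamp. The processes whose clock reaches a constant tick, and the others wait. At level $i$ we have
$$(1-\varepsilon)\xi\le x-d_i\le(1+\varepsilon)\xi .$$
Hence $x=d_i$ gives $\xi=0$, a value in $(d_i,d_{i+1})$ gives $0<\xi<u_i$, and $x=d_{i+1}$ gives $l_i\le\xi\le u_i$. All required guards hold, and the trace is well-formed.

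Conversely, take a computation of $A_\varepsilon^n$ with a well-formed trace. Consider a segment of one of its runs at level $i$, and let $x$ start from $d_i$ on this segment. If the segment ends with a tick after time $\delta$, let $x$ grow at the constant rate $(d_{i+1}-d_i)/\delta$, which lies in $[1-\varepsilon,1+\varepsilon]$. Otherwise use the rate $1-\varepsilon$.

A copy with guard $\xi=0$ then sees $x=d_i$. A copy with guard $0<\xi<u_i$ sees $d_i<x<d_{i+1}$. For a segment that ends with a tick, this holds because the tick is strictly later than the copy. For the other segments it follows from $\xi<u_i$. So each run projects to an $\varepsilon$-run of $A$. ∎

**Theorem 2 (Summary under Drift).** *Let $A$ be a one-clock template with $p$ positive constants, and let $0<\varepsilon<1$ be rational. One can compute a TA with silent transitions whose language is $\mathcal L_\varepsilon(A^\infty)$. It has at most*
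$$1+6(p+1)(|Q|+1)^2(\Lambda+1)\ \text{ clocks, where }\ \Lambda=\left\lceil\frac{1+\varepsilon}{\min(2\varepsilon,\,1-\varepsilon)}\right\rceil .$$

*Proof.* Take the levels of $A_\varepsilon$ as modes. The positive constants of a level $i<p$ are the lower bound $l_i$ and the upper bound $u_i$. They differ because $\varepsilon>0$. Level $p$ has no positive constant. So $A_\varepsilon$ is non-punctual, with $k_\mu\le2$. Moreover,
$$\frac{u_i}{l_i}=\frac{1+\varepsilon}{1-\varepsilon}\quad\text{and}\quad\frac{u_i}{u_i-l_i}=\frac{1+\varepsilon}{2\varepsilon},$$
so $\lambda_\mu\le\Lambda$ for every mode.

Apply Theorem 1 to $A_\varepsilon$. Keep the transitions whose letter contains only copies, and relabel them by the originals. Keep the transitions whose letter contains only hidden transitions and whose guard includes $z>0$, and make them silent. Delete all others. The claim follows from Lemma 5. ∎

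Note that the number of clocks does not depend on the magnitude of the constants of $A$.

### 4.2 Verification of Networks

**Theorem 3.** *Consider one-clock templates and arbitrary coordinators.*

1. *For every fixed rational $0<\varepsilon<1$, parameterized reachability is PSPACE-complete. Every positive instance has a witness with at most exponentially many processes.*
2. *If such an $\varepsilon$ is part of the input, the problem is EXPSPACE-complete. The same holds for $\varepsilon=0$ and non-punctual templates.*
3. *In all these cases, the minimal and maximal times are computable.*

*Proof.* Form the product of $K$ with the automaton from Theorem 2 or Theorem 1.

For fixed $\varepsilon$, there are polynomially many clocks, tokens and possible moves, and the constants have polynomial bit length. A location or a transition of the product can thus be stored and checked in polynomial space. By (F1) and Savitch's theorem, emptiness is in PSPACE. A shortest accepting path in the region graph has at most exponential length, and Lemma 3 uses one process per move along it. This bounds the size of a witness. PSPACE-hardness is inherited from emptiness of $K$ alone [5].

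In the cases of item 2 there are at most exponentially many clocks and tokens, so the same algorithm runs in exponential space. Hardness is shown in Proposition 2.

For item 3, add a final location that the product may enter on any non-silent step at which $K$ accepts, and apply (F2). The empty trace is checked separately. ∎

Item 3 answers the questions from the introduction. Let $K$ accept the legal traces in which a given global goal has not yet been reached. The maximal time is finite iff there is a deadline that is valid for all network sizes, and it is then the best such deadline.

## 5 Limits of Decidability

Several arguments below use the *buffer* template $B$. Its locations are the initial location *pool*, a location *done*, and a location $\mathit{hold}_a$ with invariant $x\le1$ for each letter $a$. The transition *write $a$* leads from *pool* to $\mathit{hold}_a$ and resets $x$. The transition *read $a$* leads from $\mathit{hold}_a$ to *done* and has guard $x=1$.

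**Punctuality and Additional Clocks.** We first show that neither assumption on the clocks can be dropped.

**Theorem 4.** *Parameterized reachability is undecidable*

1. *for $\varepsilon=0$ and one clock per process;*
2. *for every fixed rational $0<\varepsilon<1$ and two clocks per process, whether these two clocks drift independently or at a common rate.*

*Proof.* Control-state reachability is undecidable for finite automata with a FIFO queue [10]. We may assume that the queue is empty when the target is reached.

For item 1, use $B$. The coordinator requires strictly increasing time stamps and exactly one non-stuttering transition in each letter. It runs the finite control on the resulting sequence of writes and reads. A read at time $s+1$ must stem from the unique write at time $s$. By the invariant, no step can occur after $s+1$ unless this read has happened. So letters are read exactly once and in order.

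Conversely, every finite execution of the queue automaton can be scheduled with one process per write. Perform each read exactly one time unit after its write. Perform each write strictly after the previous operation and strictly before the next pending read is due.

For item 2, it suffices to force a holding time of exactly $1$. If the clocks $x$ and $x'$ drift independently, reset both when writing. Use the invariant $x\le1-\varepsilon$ and the read guard $x'\ge1+\varepsilon$. The first bounds the holding time by $1$ from above and the second from below, and the value $1$ is feasible.

If the two clocks share a rate, let the coordinator require a calibration step at each positive integer time, and accept only at such a step. In it, every process takes a loop that has guard $x'\ge1+\varepsilon$ and resets $x'$. This forces the rate $1+\varepsilon$ throughout. Replace the constant $1$ of $B$ by $1+\varepsilon$, and schedule the writes at non-integer times. ∎

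For perfect clocks this yields a dichotomy. Fix sets $L$ and $U$ of positive rationals that one-clock templates may use in lower and upper bounds, respectively. By Theorem 3 and a rescaling of $B$, parameterized reachability is decidable iff $L\cap U=\emptyset$.

**Infinite Computations.** Lemma 2 may enlarge the population at every cell, which a fixed population cannot sustain forever. The next theorem shows that this obstacle is real. As in reductions for lossy systems [4,18], its proof uses a memory that can fail only finitely often.

**Theorem 5.** *For every fixed rational $0\le\varepsilon<1$, the parameterized Büchi problem is undecidable, even for non-punctual one-clock templates.*

*Proof.* Let $M$ be a deterministic Turing machine. A process stores a letter of a configuration of $M$ in its location. An *action* replaces this letter and resets $x$. The first action of a process is unguarded and only writes, and in it the process becomes *slow* or *fast* for good. Later actions have guard $x\ge1+\varepsilon$ for a slow process and $x\le1-\varepsilon$ for a fast one. Consecutive actions are thus at least $1$ apart for a slow process and at most $1$ apart for a fast one. Distance exactly $1$ is feasible for both. The initial location and the two kinds form three modes, so the template is non-punctual.

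Call the interval $(r,r+1)$ *round $r$*. Processes also store the parity of their number of actions. By inspecting it during actions and in a stuttering step at each positive integer time, the coordinator makes every process act exactly once per round. It requires steps with actions to have distinct time stamps. In each such step, all acting processes must read the same letter and write the same letter, and they must include a slow and a fast process.

A round therefore reads a word and writes a word of the same length. The coordinator makes round $0$ write the initial configuration of $M$ on empty input, padded with blanks. In later rounds it checks with a finite transducer that the written word is the successor of the word read. After a halting configuration has been written, it visits an accepting location and makes the next round write the initial configuration again.

If $M$ halts within $N$ cells, then $N$ pairs of a slow and a fast process, acting at the times $r+i/(N+1)$ for $1\le i\le N$, give an accepted computation.

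Conversely, take an accepted computation of some $A^n$. Let process $e$ act at time $r+\varphi_e(r)$ in round $r$. The bounded sequence $\varphi_e$ is non-decreasing if $e$ is slow and non-increasing if $e$ is fast, so it converges. There are finitely many processes. Hence, from some round on, processes that act together have the same limit. If a slow $e$ and a fast $e'$ act together and have the limit $\varphi$, then
$$\varphi_e(r)\le\varphi\le\varphi_{e'}(r)=\varphi_e(r).$$
Every process acts together with one of the other kind, so all the sequences $\varphi_e$ are eventually constant.

From then on, the same groups act in the same order, and each round reads exactly what the previous round wrote. Between two consecutive later visits to the accepting location, the network faithfully simulates a halting execution of $M$. ∎

**The Cost of Small Drift.** For a fixed template and $\varepsilon\to0$, Theorem 2 uses $O(1/\varepsilon)$ clocks. This is optimal.

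**Proposition 1.** *Let $0<\varepsilon<1$. Every TA with rational constants that recognizes $\mathcal L_\varepsilon(B^\infty)$, possibly with silent transitions, has at least $m=\lceil(1-\varepsilon)/(2\varepsilon)\rceil$ clocks.*

*Proof.* Put $l=1/(1+\varepsilon)$ and $u=1/(1-\varepsilon)$, so that $(m-1)(u-l)<l$. Choose $0<s_1<\dots<s_m<t<s_1+l$ such that $s_{i+1}-s_i>u-l$ and $1,s_1,\dots,s_m,t$ are linearly independent over $\mathbb Q$. There is a trace with writes at the times $s_i$ and reads at the times $s_i+u$.

Suppose that a TA with fewer than $m$ clocks accepts this trace, and let its constants be multiples of $1/N$. Fix an accepting run. Some $s_i$ is not congruent modulo $1/N$ to the last reset time before $t$ of any clock. Take all transitions before $t$ whose time is congruent to $s_i$, and move them earlier by the same small amount.

Differences between two moved times are unchanged. A difference between a moved and an unmoved time before $t$ is not a multiple of $1/N$. No clock value after $t$ is measured from a moved time. So a sufficiently small shift preserves all comparisons and the order of transitions, and the run is still accepting. Its word has a read at $s_i+u$ but no write in $[s_i,\,s_i+u-l]$, so it is not a trace. ∎

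**Proposition 2.** *Both problems in Theorem 3(2) are EXPSPACE-hard.*

*Proof.* It is EXPSPACE-hard to decide whether a Turing machine halts on empty input within $D=2^k$ cells, where $k\ge1$ is given in unary. Use $B$ with the constant $D$ in place of $1$, and let $\varepsilon=1/(2D)$. For perfect clocks, use instead the invariant $x\le D+\frac12$ and the guard $x\ge D-\frac12$. In both cases every holding time lies in $(D-1,D+1)$, and $D$ is feasible.

The coordinator allows exactly one step at each positive integer time and no others. Every step writes exactly one letter, and every step after the first $D$ also reads. The letter read at time $s+D$ is then the one written at time $s$. With a second clock, the coordinator divides the steps into blocks of length $D$. It checks that the first block writes the initial configuration and that each later block writes the successor of what it reads. It accepts after a halting configuration. The construction has polynomial size. ∎

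## 6 Conclusion

For one drifting clock per process and communication that does not count, the summary automaton extends from a single process to the finite behavior of the whole network. Invariants, absence guards, urgency, broadcast and a controller are then handled by a product with one TA. For each fixed positive drift, safety for all network sizes has the same complexity as safety of a single TA, and worst-case convergence times are computable.

Each of the three restrictions is needed: some imprecision in timing, a single clock, and finite computations. We have not implemented the construction. Lemma 3 holds for any number of names, so a tool could search for errors with few cohorts and use the full bound only to prove safety. It also remains open which structural restrictions on processes with several clocks preserve an exact summary. The techniques for non-punctual dynamic logic [14] may be useful there.
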